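# A SHORT PROOF OF THE NEAREST NEIGHBOR RISK FORMULA FOR DEPENDENT TRAINING SEQUENCES

Claude

*Autonomous unpublished manuscript*

Holst and Irle showed that the $k$-nearest neighbor procedure keeps its classical asymptotic risk if the training patterns have Lebesgue densities and are conditionally independent given their classes, and the class frequencies converge to the prior probabilities. We give a short direct proof. Given the classes and the $(k+1)$st neighbor, the class counts among the first $k$ neighbors are independent binomial variables conditioned on their sum, and their multinomial limit can be read off from this formula. Neither the i.i.d. case nor a coupling nor extreme value theory is needed. If equal distances are ranked at random, the same proof applies to arbitrary distributions.

*AMS subject classifications.* Primary 62H30; secondary 62G20.

*Key words and phrases.* Nearest neighbor classification, asymptotic risk, conditional independence, hidden Markov models.

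## 1. Introduction and model

Let $(X,Y)$ be a random pair, made up of a pattern $X\in\mathbb R^d$ and a class $Y\in M=\{1,\dots,m\}$. The task is to predict $Y$ from $X$ with the help of a training sequence $Z_n=((X_1,Y_1),\dots,(X_n,Y_n))$ which is independent of $(X,Y)$. We write $P^X$ for the distribution of $X$ and put
$$
\pi_i=P(Y=i),\qquad Q_i=P(X\in\cdot\mid Y=i),\qquad p_i(x)=P(Y=i\mid X=x).
$$
The open and closed Euclidean balls with center $x$ and radius $r$ are $K(x,r)$ and $\overline K(x,r)$.

### 1.1. Nearest neighbor classification

Fix $k\ge1$ and let $n>k$. Among the $k$ training patterns closest to a point $x$, let $N^{(i)}_{k,n}$ be the number having class $i$. The vector $N_{k,n}=(N^{(1)}_{k,n},\dots,N^{(m)}_{k,n})$, which depends on $x$, takes values in the finite set
$$
\Delta=\{j\in\{0,\dots,k\}^m: j_1+\dots+j_m=k\}.
$$
For nonempty $J\subset M$, let $A_J$ consist of those $j\in\Delta$ whose maximal coordinates are exactly the ones indexed by $J$. On the event $N_{k,n}\in A_J$, the $k$-NN procedure predicts $\delta_{k,n}(x,Z_n)=T_J$. The $J$-valued random variables $T_J$ settle tied votes and are independent of $(X,Y,Z_n)$. The risk of the procedure is
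$$
R(\delta_{k,n})=P(\delta_{k,n}(X,Z_n)\ne Y).
$$

### 1.2. The i.i.d. case

Let $\mathcal M_x$ be the multinomial distribution on $\Delta$ given by
$$
\mathcal M_x(\{j\})=k!\prod_{i=1}^m\frac{p_i(x)^{j_i}}{j_i!},
$$
where $0^0=1$. If the training pairs are independent copies of $(X,Y)$, the risk converges to
$$
R_k=\sum_{y\in M}\int\sum_{J\ni y}\mathcal M_x(A_J)\,P(T_J=y)\,(1-p_y(x))\,P^X(dx).
$$
This goes back to Cover and Hart (1967), whose continuity assumptions were removed by Stone (1977) and Devroye (1981). We shall not use this result, which is a special case of what is proved below.

Following Devroye, we do use the differentiation theorem [see Evans and Gariepy (1992), Section 1.7]. It states that if $\mu$ is a locally finite Borel measure on $\mathbb R^d$ and $g$ is $\mu$-integrable, then for $\mu$-almost all $x$ we have $\mu(\overline K(x,r))>0$ for every $r>0$, and
$$
\lim_{r\downarrow0}\frac1{\mu(\overline K(x,r))}\int_{\overline K(x,r)}g\,d\mu=g(x).\tag{1.1}
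$$
The main theorem requires this only for Lebesgue measure.

### 1.3. Dependent models

Holst and Irle (2001) introduced the *general conditionally independent model* (GCIM), defined by three conditions.

(a) $0<\pi_i<1$ for every $i\in M$.

(b) Given $(Y_s)_{s\ge1}$, the patterns are independent and $X_s$ has distribution $Q_{Y_s}$.

(c) For every $i\in M$, the count $S_n^{(i)}=|\{s\le n:Y_s=i\}|$ satisfies $S_n^{(i)}/n\to\pi_i$ in probability.

Hidden Markov models with an ergodic chain of classes are the leading example. The main theorem of Holst and Irle, stated as Theorem 2.1 below, says that the risk still tends to $R_k$ when the $Q_i$ have Lebesgue densities. Their published proof, which they credit to a referee, is the only earlier one known to us. It takes the i.i.d. result as given, sorts the classes of a dependent and an i.i.d. sample, and couples the samples at all but $o(n)$ positions. Extreme value theory then shows that the remaining positions are unlikely to supply a nearest neighbor.

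We make no comparison between models and instead compute one conditional distribution exactly. Like Holst and Irle, we condition on the classes, but we also condition on the $(k+1)$st neighbor. This second device is standard for i.i.d. samples; see Kaufmann and Reiss (1992) and the appendix of Chaudhuri and Dasgupta (2014), from which we also take the treatment of equal distances in Section 3. The two conditionings together produce independent binomial variables given their sum. This is the classical noncentral hypergeometric distribution of Fisher [see McCullagh and Nelder (1989), Chapter 7], whose elementary multinomial limit we verify in the proof. Our contribution is the observation that this combination yields the whole theorem.

Among later work on dependent samples, Ryabko (2006) is the closest. He studies conditionally independent patterns whose class is a function of the pattern, and transfers consistency of the 1-NN procedure from the i.i.d. case by a stability argument. Gao, Hou and Lin (2026) study the distances to the nearest neighbors under mixing conditions, rather than their classes.

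## 2. Models with Lebesgue densities

**Theorem 2.1** [Holst and Irle (2001)]. *In a GCIM in which $Q_1,\dots,Q_m$ have Lebesgue densities, the following hold.*

(i) *For $P^X$-almost all $x$, every $k\ge1$ and every $j\in\Delta$,*
$$
\lim_{n\to\infty}P(N_{k,n}=j)=\mathcal M_x(\{j\}).
$$

(ii) *For every $k\ge1$, $\lim_{n\to\infty}R(\delta_{k,n})=R_k$.*

**Proof.** For a point $x$ put
$$
D_s=\|X_s-x\|,\qquad F_i(t)=Q_i(\overline K(x,t)),\qquad F=\sum_i\pi_iF_i .
$$
Spheres are Lebesgue null sets, so the $F_i$ are continuous with $F_i(0)=0$. By (b), the $D_s$ are almost surely positive and distinct.

Let $f_i$ be a density of $Q_i$ and $f=\sum_i\pi_if_i$. Then $f>0$ and $p_i=\pi_if_i/f$ hold $P^X$-almost everywhere. Applying (1.1) to each $f_i$ and taking quotients, we get for $P^X$-almost all $x$
$$
F(t)>0\quad\text{for }t>0,\qquad \lim_{t\downarrow0}\frac{F_i(t)}{F(t)}=\frac{p_i(x)}{\pi_i}\quad\text{for }i\in M.\tag{2.1}
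$$
Fix such an $x$. Let $\sigma=\sigma_n$ be the index of its $(k+1)$st nearest neighbor, and let $\rho=D_\sigma$.

*Step 1: the radius $\rho$ tends to zero.* Fix $t$ with $F(t)>0$, and let $H$ be the number of $s\le n$ with $D_s\le t$. Given the classes, $H/n$ has mean $\sum_iF_i(t)S_n^{(i)}/n$ and variance at most $1/n$. By Chebyshev's inequality and (c), $H/n\to F(t)$ in probability. Hence $P(\rho>t)=P(H\le k)\to0$. Together with (2.1) this gives
$$
F(\rho)>0\ \text{ a.s.},\qquad F_i(\rho)\to0\ \text{ and }\ \frac{F_i(\rho)}{F(\rho)}\to\frac{p_i(x)}{\pi_i}\ \text{ in probability.}\tag{2.2}
$$

*Step 2: the conditional distribution of the counts.* Condition on $Y_1,\dots,Y_n$ and fix an index $s\le n$. Of the other indices, $n_i=S_n^{(i)}-1_{\{Y_s=i\}}$ have class $i$. Let $B_i$ count those among them whose distance is at most $D_s$. Given $D_s=t$, condition (b) makes $B_1,\dots,B_m$ independent binomial variables, so that $(B_1,\dots,B_m)=j$ has probability
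$$
w_j(s,t)=\prod_{i=1}^m\binom{n_i}{j_i}F_i(t)^{j_i}(1-F_i(t))^{n_i-j_i}.
$$
This is read as $0$ if some $j_i>n_i$. Since the distances are distinct, for $j\in\Delta$ the event $(B_1,\dots,B_m)=j$ says precisely that $\sigma=s$ and $N_{k,n}=j$. Therefore
$$
P(N_{k,n}=j,\ \sigma=s,\ \rho\in dt\mid Y_1,\dots,Y_n)=w_j(s,t)\,dF_{Y_s}(t).
$$
Summing over $j\in\Delta$ gives the conditional distribution of $(\sigma,\rho)$. Thus, almost surely,
$$
P(N_{k,n}=j\mid Y_1,\dots,Y_n,\sigma,\rho)=\frac{w_j(\sigma,\rho)}{\sum_{l\in\Delta}w_l(\sigma,\rho)}.\tag{2.3}
$$

*Step 3: the limit.* Take $s=\sigma$ in the definition of $n_i$. By (c), $n_i/n\to\pi_i$ in probability. The factor
$$
C=(nF(\rho))^k\prod_i(1-F_i(\rho))^{n_i}
$$
does not depend on $j$, and by (2.2) it is positive with probability tending to one. On that event we divide by it, and (2.2) gives, in probability,
$$
\frac{w_j(\sigma,\rho)}{C}
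=\prod_{i=1}^m\frac1{n^{j_i}}\binom{n_i}{j_i}\left(\frac{F_i(\rho)/F(\rho)}{1-F_i(\rho)}\right)^{j_i}
\longrightarrow\prod_{i=1}^m\frac{\pi_i^{j_i}}{j_i!}\left(\frac{p_i(x)}{\pi_i}\right)^{j_i}
=\frac{\mathcal M_x(\{j\})}{k!}.
$$
These limits sum to $1/k!$ over $j\in\Delta$. So the conditional probability (2.3) converges in probability to $\mathcal M_x(\{j\})$. As it is bounded by $1$, its expectation converges too, which proves (i).

Finally, by the independence of $(X,Y)$, $Z_n$ and $(T_J)_J$,
$$
R(\delta_{k,n})=\sum_{y\in M}\int\sum_{J\ni y}P(N_{k,n}\in A_J)\,P(T_J=y)\,(1-p_y(x))\,P^X(dx),
$$
and (ii) follows from (i) by bounded convergence. □

## 3. Discrete and general models

Without densities, several patterns may lie at the same distance from $x$. We rank them by what Holst and Irle call *fair allocation*. Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of all other variables, and order the training patterns lexicographically by the pairs $(\|X_s-x\|,U_s)$.

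For this rule, Theorems 3.1 and 3.2 of Holst and Irle (2001) treat atoms and discrete distributions by a reduction to the density case. The proof above gives these results directly. It also covers mixed and singular continuous distributions.

**Theorem 3.1.** *In any GCIM with fair allocation, statements* (i) *and* (ii) *of Theorem 2.1 hold. In particular, the limit in* (i) *holds at every atom of $P^X$.*

**Proof.** Let $D_s$ now be the pair $(\|X_s-x\|,U_s)$, and read inequalities between pairs lexicographically. The $D_s$ are almost surely distinct. Given the classes they are independent, and for a pattern of class $i$ the probability of $D_s\le(r,u)$ is
$$
F_i(r,u)=(1-u)\,Q_i(K(x,r))+u\,Q_i(\overline K(x,r)).
$$
Define $F$, $\sigma$ and $\rho=D_\sigma$ as before. Steps 2 and 3 and the deduction of (ii) apply word for word once (2.2) is known. The counting argument of Step 1 is also unchanged, and shows that
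$$
P(\rho>t)\to0\quad\text{whenever }F(t)>0.\tag{3.1}
$$
It remains to deduce (2.2).

If $x$ is an atom of $P^X$, then for $0<u<1$
$$
F_i(0,u)=u\,Q_i(\{x\}),\qquad F(0,u)=u\,P^X(\{x\})>0,\qquad \frac{F_i(0,u)}{F(0,u)}=\frac{p_i(x)}{\pi_i}.
$$
Using (3.1) with $t=(0,u)$ and $u$ arbitrarily small, we obtain (2.2).

For the other points, apply (1.1) with $\mu=P^X$ and $g=p_i/\pi_i$, which is the density of $Q_i$ with respect to $P^X$. For $P^X$-almost all $x$, every ball of positive radius about $x$ has positive mass, and
$$
\lim_{r\downarrow0}\frac{Q_i(\overline K(x,r))}{P^X(\overline K(x,r))}=\frac{p_i(x)}{\pi_i}.
$$
Fix such an $x$ which is not an atom. The same limit holds for open balls, since they are increasing unions of closed balls. For $r>0$ we have $F(r,u)>0$, and $F_i(r,u)/F(r,u)$ is a weighted mean of the quotients for the open and the closed ball. Hence, uniformly in $u$,
$$
F_i(r,u)\to0\quad\text{and}\quad\frac{F_i(r,u)}{F(r,u)}\to\frac{p_i(x)}{\pi_i}\qquad\text{as }r\downarrow0.
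$$
The first coordinate of $\rho$ is almost surely positive, and by (3.1) it tends to zero in probability. This gives (2.2). □

Some condition on the ranking of equal distances is necessary. When they are ranked by position in the training sequence, Theorems 3.3 and 3.4 of Holst and Irle (2001) show that the limit can differ, already for $k=1$ in a hidden Markov model with two classes.
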